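# No Second-Order Gap for Almost Every Price in Coercive Problems of Bolza with Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems of Bolza with essentially bounded controls and arbitrary end-point, isoperimetric, state and mixed constraints. We assume only that the problem is feasible and that its cost dominates, up to constants, the squared $W^{1,2}$ norm of the admissible arcs. We put a linear price on the initial state and on the velocity, the latter of class $C^\alpha$ in time. For almost every price, in the sense of prevalence, the following holds in Sobolev norms of the trajectory of any order $s<(1-\alpha)/2$. At every process from which the cost decreases at most quadratically, the second variation exists as a $\Gamma$-limit and is a nondegenerate quadratic form of finite index. Such a process is a strong minimum if and only if this form is nonnegative, and the cost then grows quadratically. The threshold $(1-\alpha)/2$ cannot be raised, even for $C^\infty$ data. No constraint qualification, normality, convexity or smoothness is needed.

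**Keywords:** optimal control; problem of Bolza; state and mixed constraints; strong minima; second variation; quadratic growth; prevalence; essentially bounded controls

**MSC:** 49K15; 49K40; 49J52; 28C20

## 1. Introduction

In [1], Sánchez Licea considered problems of the following type, which we call (P). One minimizes

$$I(z):=l(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt$$

over the processes $z=(x,u)$ that satisfy

$$\begin{cases}\dot x(t)=f(t,x(t),u(t))\ \text{ and }\ (t,x(t),u(t))\in\mathcal R\quad\text{(a.e.)},\\ (x(0),x(1))\in\mathcal B,\\ l_i(x(0),x(1))+\int_0^1L_i(t,x(t),u(t))\,dt\le0\ \text{ (or }=0)\quad(i=1,\dots,K).\end{cases}$$

His sufficiency theorem for strong minima has two unusual features. The control need only be essentially bounded, and the functions describing $\mathcal R$ need not satisfy a rank condition. The proof follows Hestenes [2]. It normalizes the differences between competitors and the candidate, extracts a limit with the help of an integral Weierstrass inequality, and contradicts the positivity of the second variation.

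Can a second-order theory recognize *every* strong minimum in such generality? There are three obstacles. Multipliers may not exist, and the second-order behavior of the cost need not be described by a quadratic form. The compactness supplied by the Weierstrass inequality may be missing. Finally, the second variation may be semidefinite, in which case it decides nothing.

We prove that all three obstacles are exceptional. Assume that $I$ dominates the squared $W^{1,2}$ norm of the admissible arcs, and replace it by

$$I_\omega(z):=I(z)-\langle b,x(0)\rangle-\int_0^1\langle w(t),\dot x(t)\rangle\,dt,\qquad\omega=(b,w).$$

For almost every price $\omega$ with $w\in C^\alpha$, the second-order necessary condition, strong minimality and quadratic growth are equivalent at all admissible processes at once. Here distances between trajectories are measured in a Sobolev norm of order $s<(1-\alpha)/2$. The result covers abnormal minima, singular and chattering controls, state constraints of any order and degenerate mixed constraints. Controls of the kind studied in [1] cannot be avoided. For instance, if $I=0$, $x(0)=0$ and $\dot x=u\in[-1,1]$, the optimal control is $\operatorname{sgn}w$, whose discontinuities may form a Cantor set.

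Earlier pairs of necessary and sufficient conditions rely on the structure of the extremal. They treat piecewise continuous controls under regular mixed constraints [3], state constraints with finitely many junctions [4], bang-singular extremals [5] and piecewise regular extremals [6]. The abstract theory in [7] characterizes quadratic growth under an additional nondegeneracy assumption. In these theories the semidefinite case remains undecided.

Among generic results, category arguments give well-posedness without a rate [8]; see [9] for affine control problems. In a Hilbert space, quadratic growth at a global minimum on a bounded set holds for a dense set of linear perturbations, by duality from [10]. Transversality gives finer information for smooth problems without pointwise constraints [11]. The results closest to ours are finite-dimensional [12,13]. Their counterparts in infinite dimension meet the failure of Alexandrov's theorem in its Fréchet form [14] and of Sard's theorem [15]. The latter fails even for end-point maps of control systems [16]. Second derivatives of convex functions on infinite-dimensional measure spaces are studied in [17]. We know of no earlier generic second-order theory that allows arbitrary constraints.

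The main step is Lemma 2, which bounds from below the Gaussian measure of a set moved by a possibly nonmonotone shift. It leads to a Morse–Sard theorem for arbitrary weakly lower semicontinuous functions on a Hilbert ball (Lemmas 4–6). Several ingredients come from other work:

- Monotone shifts of Gaussian measures are treated in [18].
- Lemma 3 adapts the contact set argument of Alexandrov, Bakelman and Pucci, and Lemma 5 uses Minty's parametrization.
- Lemma 1 is an approximate form of the entropic Kneser–Poulsen inequality of Aishwarya and Li [19]. Its proof uses the derivative formula of [20].
- Gaussian processes serve as witnesses of prevalence in [21].

Our theorem says nothing about an individual price. It measures deviations of the trajectory, which is weaker than the deviation of the control measured in [1]. Its second variation is a $\Gamma$-limit, for which we claim no formula in terms of multipliers.

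Section 2 states the main results. Section 3 gives consequences and two examples, the second of which proves sharpness. Section 4 states three auxiliary lemmas. The theorems are proved in Section 5 and the lemmas in Section 6. Appendix A contains elementary facts about norms and random series.

## 2. A Problem of Bolza and the Main Results

Let $T:=[0,1]$. A *process* is a pair $z=(x,u)$ with $x:T\to\mathbf R^n$ Lipschitz and $u\in L^\infty(T;\mathbf R^m)$. It is *admissible* if the integrands in (P) are integrable along it and the constraints hold. The functions $l,l_i,L,L_i,f$ and the sets $\mathcal B,\mathcal R$ are arbitrary. We use the following definitions.

- Put $e_0:=1$ and $e_k(t):=\sqrt2\cos k\pi t$. For $x\in W^{1,2}(T;\mathbf R^n)$ and $s\le1$, set
$$\hat x_k:=\int_0^1\dot x\,e_k\,dt,\qquad\|x\|_s^2:=|x(0)|^2+\sum_{k\ge0}(1+k)^{2s-2}|\hat x_k|^2 .$$
We write $\|x\|:=\|x\|_1$, so that $\|x\|^2=|x(0)|^2+\int|\dot x|^2$. By Lemma A1, $\|x\|_0^2$ is equivalent to $|x(0)|^2+|x(1)|^2+\int|x|^2$.

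- Listing the components of $x(0),\hat x_0,\hat x_1,\dots$ identifies $W^{1,2}$ with $\ell^2\subset\mathbf R^{\mathbf N}$. We give $\mathbf R^{\mathbf N}$ the topology of coordinatewise convergence, and $P_N$ is the projection onto the first $N$ coordinates. On bounded subsets of $W^{1,2}$, coordinatewise convergence, weak convergence, uniform convergence and convergence in $\|\cdot\|_s$ $(s<1)$ coincide.

- Our only hypothesis is the following.

  **(H)** An admissible process exists, and there are $c_0,c_1>0$ such that $I(z)\ge c_0\|x\|^2-c_1$ for all admissible $z$.

  For a feasible problem, (H) holds if the admissible arcs and their velocities are uniformly bounded and $I$ is bounded below.

- Fix $\alpha\ge0$ and put $s_\alpha:=(1-\alpha)/2$. The space of *prices* is $\mathcal W^\alpha:=\mathbf R^n\times C^\alpha(T;\mathbf R^n)$. For integer $\alpha$, the space $C^\alpha$ consists of the $\alpha$ times continuously differentiable functions. Otherwise it is the Hölder space.

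- A subset of $\mathcal W^\alpha$ is *shy* if it lies in a universally measurable set all of whose translates are null for one compactly supported Borel probability measure [22,23]. A property holds for *almost every* price if it holds outside a shy set. Shy sets have empty interior, and in finite dimension they are the Lebesgue null sets.

- Given a price $\omega$ and an admissible $z_0=(x_0,u_0)$, write $\Delta(z):=I_\omega(z)-I_\omega(z_0)$. The words *near $z_0$* mean for all admissible $z$ with $\|x-x_0\|_\infty$ sufficiently small, with no restriction on $u$. The process $z_0$ is a *strong minimum* if $\Delta\ge0$ near $z_0$.

- The process $z_0$ is *stationary* if, for some $s<s_\alpha$ and $C>0$, we have near $z_0$
$$\Delta(z)\ge-C\|x-x_0\|_s^2.\tag{1}$$

- A function $Q:\mathbf R^{\mathbf N}\to(-\infty,\infty]$ is the *second variation* at $z_0$ if it has the following two properties for every $y$ and every positive sequence $\epsilon_j\to0$. First,
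$$\liminf_{j}\epsilon_j^{-2}\Delta(z^j)\ge Q(y)$$
whenever the $z^j$ are admissible and $(x^j-x_0)/\epsilon_j\to y$. Second, if $Q(y)<\infty$, then $\epsilon_j^{-2}\Delta(z^j)\to Q(y)$ for some such sequence. Up to a factor of two, $Q$ is a second epi-derivative in the sense of [24].

- We call $Q$ a *quadratic form* if $\mathcal Y:=\{Q<\infty\}$ is a linear space on which $Q$ is quadratic. It is *nondegenerate* if no nonzero element of $\mathcal Y$ is $Q$-orthogonal to $\mathcal Y$. Its *index* is the supremum of the dimensions of subspaces on which it is negative definite.

In the main theorem, conclusion (i) takes the place of the Weierstrass inequality assumed in [1], and $\mathcal Y$ takes the place of the cone of critical directions.

**Theorem 1.** *Assume (H) and let $\alpha\ge0$. For almost every $\omega\in\mathcal W^\alpha$, the following statements hold for every $s<s_\alpha$.*

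*(i) If $z_0$ is stationary, there are $N\in\mathbf N$ and $\theta,C>0$ such that, for all admissible $z$,*
$$\Delta(z)\ge\theta\|x-x_0\|_s^2-C\|P_N(x-x_0)\|^2 .$$

*(ii) At every stationary process, the second variation $Q$ exists and is a nondegenerate quadratic form of finite index.*

*(iii) For every admissible $z_0$, the following are equivalent:*

- *(a) for each $\epsilon>0$, $\Delta(z)\ge-\epsilon\|x-x_0\|_s^2$ near $z_0$;*
- *(b) $z_0$ is stationary and $Q\ge0$;*
- *(c) $z_0$ is a strong minimum;*
- *(d) for some $\theta>0$, $\Delta(z)\ge\theta\|x-x_0\|_s^2$ near $z_0$.*

*(iv) For each $C$, only finitely many arcs $x_0$ with $\|x_0\|\le C$ belong to a process that satisfies (1) for all admissible $z$. The arcs of stationary processes form an at most countable set.*

The witness of prevalence is the Gaussian price

$$g:=\Big(\xi_{-1},\ \sum_{k\ge0}\tau_k\xi_ke_k\Big),\qquad\tau_k:=(1+k)^{-1/2-\alpha}\log^{-2}(e+k),$$

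where the $\xi_k$ are independent standard Gaussian vectors in $\mathbf R^n$. The number $\kappa_s$ defined by

$$\kappa_s^2:=n+n\sum_{k\ge0}(1+k)^{4s-4}\tau_k^{-2}\tag{2}$$

is finite exactly when $s<s_\alpha$. For global minima we obtain an estimate that depends on the problem only through a bound on its arcs.

**Theorem 2.** *Assume (H), and suppose that $\|x\|\le R$ for all admissible arcs. Let $s<s_\alpha$, $\delta,\theta>0$ and $\lambda:=2\theta R\kappa_s/\delta$. With probability at least $\exp(-\lambda-\lambda^2/2)$, there is $x^*\in W^{1,2}$ such that*
$$I_{\delta g}(z)\ge\inf I_{\delta g}+\theta\|x-x^*\|_s^2\qquad\text{for all admissible }z.$$

The arc $x^*$ need not be admissible, since (H) does not guarantee that the infimum is attained.

## 3. Consequences and Examples

We first express Theorem 1 in more familiar norms.

**Corollary 1.** *Assume (H). For almost every $\omega\in\mathcal W^\alpha$, the following statements hold.*

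*(i) Let $z_0$ be a strong minimum, $r>2+\alpha$ and $M>0$. There is $\theta>0$ such that $\Delta(z)\ge\theta\|x-x_0\|_\infty^r$ near $z_0$ whenever $\|\dot x\|_\infty\le M$.*

*(ii) Let $\alpha<1$ and $2\le q<2/\alpha$. At every strong minimum $z_0$ there is $\theta>0$ such that, near $z_0$,*
$$\Delta(z)\ge\theta\big(|x(0)-x_0(0)|^2+|x(1)-x_0(1)|^2+\|x-x_0\|_{L^q}^2\big).$$

*(iii) Let $\alpha<1$. An admissible $z_0$ is a strong minimum of $I_\omega$ provided that, for every $\epsilon>0$, it is a strong minimum of*
$$I_\omega(z)+\epsilon\Big(|x(0)-x_0(0)|^2+|x(1)-x_0(1)|^2+\int_0^1|x-x_0|^2dt\Big).$$

**Proof.** Combine Theorem 1(iii) with Lemma A1, taking $s=(3-r)/2$, $s=1/2-1/q$ and $s=0$, respectively. ∎

Part (iii) allows sufficiency theorems to be used in the semidefinite case. Consider [1, Theorem 1], with the two end-points as the parameter. The added term changes neither the first-order conditions nor the excess functions. It increases the second variation strictly in every critical direction with nonzero state component. If $f_u$ is injective along $z_0$, every nonzero critical direction is of this kind. Under (H) and for almost every price, the positivity required in that theorem can then be weakened to nonnegativity, and $z_0$ is still a strong minimum.

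Our first example concerns all solutions of the first-order conditions, including those that are not minima.

**Example 1.** Assume (H). Suppose that the admissible processes form a convex set, that their arcs are bounded in $W^{1,2}$, and that

$$I(z)+C\Big(|x(0)|^2+|x(1)|^2+\int_0^1|x|^2dt\Big)$$

is convex for some $C$. One instance is a chain of integrators of any length, with fixed initial state, $|u|\le1$, feasible convex state constraints and a $C^2$ running cost $L(x)$.

Let the one-sided derivative of $I_\omega$ at $z_0$ toward every admissible process be nonnegative. By convexity, (1) holds for all admissible $z$, with $s=0$ and a constant independent of $z_0$. Hence, for $\alpha<1$ and almost every price, only finitely many arcs satisfy this first-order condition, and each has a nondegenerate second variation. Nothing is assumed about the order of the state constraints or about the contact and switching sets.

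The second example shows that the thresholds $s_\alpha$ and $2+\alpha$ cannot be improved. We leave the two borderline values open.

**Example 2.** *For each $\alpha\ge0$, there are a problem with $C^\infty$ data satisfying (H) and a set of prices that is not shy with the following property. For each of these prices, some global minimum has neither quadratic growth in $\|\cdot\|_s$ for any $s\in(s_\alpha,1]$, nor growth of order $r$ in $\|\cdot\|_\infty$ for any $r<2+\alpha$.*

Let $\phi\in C^\infty(\mathbf R)$ be positive on $(0,1)$ and zero elsewhere. Fix an integer $j>\alpha$, and let $p_j,p_{j+1}$ be the orthogonal polynomials of degrees $j,j+1$ for the weight $\phi$. They have no common zero, so $\psi:=\phi\,(p_j,p_{j+1})$ does not vanish on $(0,1)$. Moreover, $\int t^i\dot\psi\,dt=0$ for $0\le i\le j$.

Divide $(0,1]$ into consecutive intervals $(t_k,t_k+d_k]$ that accumulate at $0$, with lengths $d_k=c/(k\log^2(k+1))$. Set

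$$\psi_k(t):=d_k\psi\Big(\frac{t-t_k}{d_k}\Big),\qquad\varphi(t,x):=\sum_k\nu_k\,\phi\Big(\frac{t-t_k}{d_k}\Big)|x|^2|x-\psi_k(t)|^2 .$$

We choose the $\nu_k>0$ to decrease so fast that $\varphi$ is $C^\infty$. Take $I=0$, $\dot x=u\in\mathbf R^2$ and the constraint $\varphi(t,x)=0$. The admissible arcs are the sums $\sum_{k\in A}\psi_k$ with $A\subset\mathbf N$, and they are uniformly Lipschitz.

Put $\lambda_k(w):=\int\langle w,\dot\psi_k\rangle dt$. The set $A=\{k:\lambda_k(w)>0\}$ gives a global minimum, and changing the $k$th choice raises the cost by $|\lambda_k(w)|$.

Choose $\chi\in C_c^\infty((0,1);\mathbf R^2)$ with $\int\langle\chi,\dot\psi\rangle=1$, and let $\chi_k(t):=\chi((t-t_k)/d_k)$. The $i$th cosine coefficient of $\chi_k$ is $O(d_k(1+id_k)^{-p})$ for every $p$. Since $\lambda_k(\chi_k)=d_k$, the Cauchy–Schwarz inequality gives $\|\psi_k\|_s^2\ge c_sd_k^{3-2s}$ for $s\le1$. Also, $\|\psi_k\|_\infty=d_k\|\psi\|_\infty$. As $d_k^{1+\alpha}/k=o(d_k^r)$ for every $r<2+\alpha$, both kinds of growth fail on the Borel set

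$$\mathcal E:=\{(b,w):|\lambda_k(w)|\le d_k^{1+\alpha}/k\ \text{ for infinitely many }k\}.$$

It remains to show that $\mathcal E$ is not shy. Let $\mu$ be a compactly supported probability measure on $\mathcal W^\alpha$, and let $m_k$ be the maximum of $d_k^{-1-\alpha}|\lambda_k|$ on its support. By Taylor's formula and the vanishing moments, $(m_k)$ is bounded. If $\alpha$ is an integer, equicontinuity of the derivatives of order $\alpha$ gives $m_k\to0$. Hence, for independent $\zeta_k$ uniform on $[-1,1]$, the function

$$\bar w:=\sum_k\zeta_k(m_k+1/k)\,d_k^\alpha\chi_k$$

belongs to $C^\alpha$.

Fix $(b,w)$ in the support of $\mu$. The events $|\lambda_k(w+\bar w)|\le d_k^{1+\alpha}/k$ are independent and have probabilities $1/(km_k+1)$. By the Borel–Cantelli lemma, infinitely many of them occur almost surely. Fubini's theorem now yields a $\bar w$ with $\mu(\mathcal E-(0,\bar w))=1$. Thus $\mathcal E$ is not shy.

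## 4. Auxiliary Results

The three lemmas of this section are proved in Section 6. We write $h(X):=-\int\rho\log\rho$ for the entropy of a random vector with density $\rho$.

**Lemma 1.** *Let $(X,Y)$ be a random vector with values in a bounded set $E\subset\mathbf R^N\times\mathbf R^N$. Suppose that, for some $d\ge0$,*
$$|\xi-\xi'|^2\le|\eta-\eta'|^2+4d\qquad\text{for all }(\xi,\eta),(\xi',\eta')\in E.$$
*If $Z$ is an independent standard Gaussian vector and $\epsilon>0$, then*
$$h(X+\epsilon Z)\le h(Y+\epsilon Z)+d/\epsilon^2 .$$

Let $\gamma$ be the Gaussian measure on $\ell^2$ whose coordinates are independent and centered, with summable variances $\sigma_k^2>0$. A *weight* is a positive nonincreasing sequence $a=(a_k)$ such that

$$\kappa(a):=\Big(\sum_ka_k^2/\sigma_k^2\Big)^{1/2}<\infty .$$

Every weight is summable, by the Cauchy–Schwarz inequality. We write $ax:=(a_kx_k)$ and $[x]_a^2:=\sum_ka_kx_k^2$.

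Let $\mathcal K$ be the closed ball of radius $R$ in $\ell^2$, with the coordinatewise topology. It is compact and is metrized by $[\,\cdot\,]_a$. Let $F:\mathcal K\to(-\infty,\infty]$ be any lower semicontinuous function that is not identically $\infty$. For $v\in\ell^2$, put $F_v(x):=F(x)-\langle v,x\rangle$.

**Lemma 2.** *Let $a$ be a weight, let $S\subset\ell^2$ be compact with $\gamma(S)>0$, and let $x:S\to\mathcal K$ be a Borel map such that*
$$2\langle v-v',x(v)-x(v')\rangle+[x(v)-x(v')]_a^2\ge0\qquad(v,v'\in S).\tag{3}$$
*If a Borel set $B$ contains $v+ax(v)$ for all $v\in S$, then*
$$\gamma(B)\ge\gamma(S)\exp\Big(-\frac{R\kappa(a)}{\gamma(S)}-\frac{R^2\kappa(a)^2}2\Big).$$

**Lemma 3.** *Let $a$ be a weight and $\theta>0$. Let $G_\theta(F,a)$ be the set of $v\in\ell^2$ for which some $x\in\mathcal K$ satisfies*
$$F_v(x')\ge F_v(x)+\theta[x'-x]_a^2\qquad(x'\in\mathcal K).$$
*Then $G_\theta(F,a)$ is closed, and its $\gamma$-measure is at least $\exp(-\lambda-\lambda^2/2)$, where $\lambda:=2\theta R\kappa(a)$.*

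## 5. Proof of Theorems 1 and 2

We first prove three lemmas in the setting of Section 4. The first confines the directions of quadratic descent to finitely many coordinates, the second applies finite-dimensional theorems to those coordinates, and the third constructs $Q$.

Fix weights $a,a'$ with $a_k/a_k'\to0$. A sequence that is bounded in $[\,\cdot\,]_{a'}$ and converges coordinatewise then converges in $[\,\cdot\,]_a$. For $C\in\mathbf N$, define the closed set

$$\Gamma_C:=\{(v,x)\in\ell^2\times\mathcal K:\ F_v(x')\ge F_v(x)-C[x'-x]_a^2\ \text{ for all }x'\in\mathcal K\}.$$

Note that $F(x)<\infty$ for $(v,x)\in\Gamma_C$. For any pair $(v,x)$ with $F(x)<\infty$, set

$$q_\epsilon(y):=\epsilon^{-2}\big(F_v(x+\epsilon y)-F_v(x)\big)\qquad(y\in\mathbf R^{\mathbf N}),$$

with the value $\infty$ if $x+\epsilon y\notin\mathcal K$.

Call a subset of $\ell^2$ *negligible* if it lies in an analytic set all of whose translates are $\gamma$-null. Countable unions of negligible sets are negligible. Replacing $F$ by $F_{v_0}$ translates each exceptional set defined below by $-v_0$. Since $F$ is arbitrary, it suffices to show that these sets are analytic and $\gamma$-null.

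**Lemma 4.** *For all $v$ outside a negligible set, the following holds. If $(v,x)\in\Gamma_C$ for some $C$, there are $N\in\mathbf N$ and $\theta,C'>0$ such that*
$$F_v(x')-F_v(x)\ge\theta[x'-x]_{a'}^2-C'\|P_N(x'-x)\|^2\qquad(x'\in\mathcal K).\tag{4}$$

**Proof.** Fix $C$ and put $\tilde F:=F+2C[\,\cdot\,]_a^2$. By Lemma 3, the complement $B$ of $\bigcup_{j}G_{1/j}(\tilde F,a')$ is a Borel null set. Let $\mathcal N$ be the projection to $\ell^2$ of the Borel set

$$\{(v,x)\in\Gamma_C:\ v+4Cax\in B\}.$$

It is analytic. Suppose that $\gamma(\mathcal N)>0$. The Jankov–von Neumann selection theorem and Lusin's theorem [25] give a compact $S\subset\mathcal N$ of positive measure and a continuous selection $x(v)$ of this Borel set over $S$. Adding the inequalities that define $\Gamma_C$ at two of its points gives

$$\langle v-v',x(v)-x(v')\rangle\ge-2C[x(v)-x(v')]_a^2 .$$

This is (3) for the weight $4Ca$. Lemma 2 gives $\gamma(B)>0$, a contradiction. Hence $\gamma(\mathcal N)=0$.

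Now let $v\notin\mathcal N$ and $(v,x)\in\Gamma_C$, and put $\pi:=v+4Cax$. Then

$$\tilde F_\pi(x')-\tilde F_\pi(x)=F_v(x')-F_v(x)+2C[x'-x]_a^2\ge0,$$

so $x$ minimizes $\tilde F_\pi$. Since $\pi\notin B$, this minimizer is unique and the left side is at least $2\theta[x'-x]_{a'}^2$ for some $\theta>0$. Choosing $N$ with $2Ca_k\le\theta a_k'$ for all $k>N$ gives (4). ∎

We identify $\mathbf R^N$ with the range of $P_N$.

**Lemma 5.** *For all $v$ outside a negligible set, the following holds. Suppose that $N,C\in\mathbf N$ and $x\in\mathcal K$ satisfy*
$$F_v(x')\ge F_v(x)-\tfrac C2\|P_N(x'-x)\|^2\qquad(x'\in\mathcal K).\tag{5}$$
*Then there is a symmetric $N\times N$ matrix $H\ge0$ with $\det(\mathrm{Id}-2CH)\ne0$ such that*
$$\lim_{\epsilon\to0+}\max_y\big\{\langle\eta,y\rangle-q_\epsilon(y)-C\|P_Ny\|^2\big\}=\tfrac12\langle H\eta,\eta\rangle\qquad(\eta\in\mathbf R^N).\tag{6}$$

**Proof.** Fix $N$ and $C$, and let $\Sigma$ be the closed set of pairs $(v,x)$ satisfying (5). The function

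$$V(\pi):=\max_{x'\in\mathcal K}\{\langle\pi,x'\rangle-F(x')-C\|P_Nx'\|^2\}$$

is convex and Lipschitz on $\ell^2$. Let $(v,x)\in\Sigma$ and $\pi:=v+2CP_Nx$. By (5), the maximum defining $V(\pi)$ is attained at $x$. Thus $P_Nx$ is a subgradient at $0$ of the function $\eta\mapsto V(\pi+\eta)$ on $\mathbf R^N$. Expanding the square shows that the maximum in (6) equals

$$\epsilon^{-2}\big(V(\pi+\epsilon\eta)-V(\pi)-\epsilon\langle\eta,x\rangle\big).$$

Call $\pi\in\ell^2$ *regular* if $\eta\mapsto V(\pi+\eta)$ has a second-order expansion at $0$ whose Hessian $H$ satisfies $\det(\mathrm{Id}-2CH)\neq0$. This is a Borel condition. It suffices to prove that the analytic set

$$\{v:\ v+2CP_Nx\text{ is not regular for some }x\text{ with }(v,x)\in\Sigma\}$$

is null. By Fubini's theorem, we may fix all coordinates of $v$ beyond the $N$th and work in the resulting affine $N$-plane, which also contains $\pi$.

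For two pairs in $\Sigma$ over this plane, adding the inequalities (5) gives

$$\langle\pi-\pi',P_N(x-x')\rangle\ge C\|P_N(x-x')\|^2 .$$

Hence $P_Nx$ is a Lipschitz function of $\pi$ on the set of those $\pi$ that occur, and so is $v=\pi-2CP_Nx$.

By the theorems of Alexandrov and Mignot [24, Theorem 13.51], at almost every point of the plane $V$ has a second-order expansion, and its subdifferential is differentiable with derivative $H$. At such points the map $\pi\mapsto v$ has derivative $\mathrm{Id}-2CH$ relative to its domain. A Lipschitz map between $N$-dimensional spaces sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set. So the image of the nonregular points is null. ∎

**Lemma 6.** *Let $v$ lie outside the exceptional sets of Lemmas 4 and 5. If $(v,x)\in\Gamma_C$ for some $C$, then $q_\epsilon$ $\Gamma$-converges on $\mathbf R^{\mathbf N}$, as $\epsilon\to0+$, to a nondegenerate quadratic form of finite index. For each $C$, the set $\{x:(v,x)\in\Gamma_C\}$ is finite.*

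**Proof.** We use two facts from [26]. On a separable metric space, every sequence of functions has a $\Gamma$-convergent subsequence, and the limit is lower semicontinuous. For an equicoercive $\Gamma$-convergent sequence, the infima converge to the minimum of the limit.

By Lemma 4, there are $N_0,C_0\in\mathbf N$ and $\theta>0$ such that

$$q_\epsilon(y)\ge\theta[y]_{a'}^2-\tfrac{C_0}2\|P_{N_0}y\|^2.\tag{7}$$

So Lemma 5 applies with the constant $C_0$ and every $N\ge N_0$. Denote the resulting matrices by $H_N$.

Let $Q$ be the $\Gamma$-limit of $q_{\epsilon_j}$ along some sequence $\epsilon_j\to0$. It inherits the bound (7). Balls of $[\,\cdot\,]_{a'}$ are compact in $\mathbf R^{\mathbf N}$, so (7) allows us to pass to the limit in (6):

$$\max_y\{\langle\eta,y\rangle-Q(y)-C_0\|P_Ny\|^2\}=\tfrac12\langle H_N\eta,\eta\rangle\qquad(\eta\in\mathbf R^N).$$

If $y$ attains this maximum, then $P_Ny$ is a subgradient of the right side at $\eta$, so $P_Ny=H_N\eta$. Put $Q_N(\xi):=\inf\{Q(y):P_Ny=\xi\}$. It follows that

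$$Q_N(H_N\eta)=\tfrac12\langle H_N\eta,\eta\rangle-C_0|H_N\eta|^2 .$$

Taking large $\eta\in\ker H_N$ shows that $Q_N=\infty$ off the range of $H_N$. Therefore $Q_N$ is a quadratic form determined by $H_N$. Its eigenvalues are $1/(2\lambda)-C_0$, where $\lambda$ runs over the positive eigenvalues of $H_N$. None of these vanishes, so $Q_N$ is nondegenerate.

The numbers $Q_N(P_Ny)$ increase with $N$ and do not exceed $Q(y)$. Any sequence $y^N$ with $P_Ny^N=P_Ny$ converges to $y$. Lower semicontinuity therefore gives

$$Q(y)=\lim_{N\to\infty}Q_N(P_Ny).$$

Thus $Q$ does not depend on the sequence $(\epsilon_j)$, and the whole family $\Gamma$-converges.

The function $Q+\frac{C_0}2\|P_{N_0}\cdot\|^2$ is an increasing limit of nonnegative quadratic forms. It is therefore finite on a linear space $\mathcal Y$ and quadratic there, and the same is true of $Q$. By (7), the index of $Q$ is at most $N_0$.

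Suppose that $y\in\mathcal Y$ is $Q$-orthogonal to $\mathcal Y$. Then $Q(y+\cdot)=Q$, and hence $Q_N(P_Ny+\cdot)=Q_N$. Since $Q_N$ is nondegenerate, $P_Ny=0$ for all $N\geq N_0$. So $y=0$, and $Q$ is nondegenerate.

Finally, suppose that the compact set $\{x:(v,x)\in\Gamma_C\}$ contains points $x^j\ne x$ converging to $x$. Put $\epsilon_j:=[x^j-x]_a$ and $y^j:=(x^j-x)/\epsilon_j$. Since $(v,x^j)\in\Gamma_C$,

$$q_{\epsilon_j}(y')\ge q_{\epsilon_j}(y^j)-C[y'-y^j]_a^2\qquad\text{whenever }q_{\epsilon_j}(y')<\infty.\tag{8}$$

Taking $y'=0$ gives $q_{\epsilon_j}(y^j)\le C$. By (7), a subsequence of $(y^j)$ converges in $[\,\cdot\,]_a$ to some $y\in\mathcal Y$ with $[y]_a=1$.

For $y'\in\mathcal Y$, insert in (8) a sequence that converges to $y'$ and realizes $Q(y')$. By (7), it too converges in $[\,\cdot\,]_a$. We obtain

$$Q(y')\ge Q(y)-C[y'-y]_a^2\qquad(y'\in\mathcal Y).$$

Hence the derivative of $Q$ at $y$ vanishes in every direction of $\mathcal Y$. This contradicts nondegeneracy. ∎

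**Proof of Theorem 1.** *The exceptional set.* Associate with $\omega=(b,w)$ the sequence $v\in\ell^2$ that lists the components of $b,\int we_0,\int we_1,\dots$. The map $\omega\mapsto v$ is linear and continuous, and Parseval's identity gives $I_\omega(z)=I(z)-\langle v,x\rangle$.

Let $\gamma$ be the law of the sequence associated with $g$. For $s<s_\alpha$ we have $\|\cdot\|_s=[\,\cdot\,]_a$ for a weight $a$ with $\kappa(a)=\kappa_s$. If $a,a'$ correspond to $s<s'$, then $a_k/a'_k\to0$.

Let $F$ be the lower semicontinuous envelope on $\mathbf R^{\mathbf N}$ of

$$x\mapsto\inf\{I(x,u):(x,u)\text{ admissible}\}.$$

By (H), $F(x)\ge c_0\|x\|^2-c_1$. Moreover, every finite value $F(x)$ is the limit of $I(z^j)$ along admissible processes whose arcs converge weakly to $x$.

Apply Lemmas 4–6 to the restrictions of $F$ to all balls of integer radius that meet $\{F<\infty\}$, and to all pairs of rational numbers $s<s'<s_\alpha$. The union of the exceptional sets lies in an analytic set whose translates are $\gamma$-null. The preimage of this set in $\mathcal W^\alpha$ is universally measurable, and its translates are null for the law of $g$. By Lemma A2, this law charges a compact set. Its normalized restriction to that set shows that the preimage is shy. Fix $\omega$ outside it.

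*Proof of (i), (ii) and (iv).* Let $z_0$ be stationary. By (H), $I_\omega$ is bounded below, and the arcs of the processes with $\Delta\le0$ are bounded in $W^{1,2}$. Among these arcs, those outside a uniform neighborhood of $x_0$ stay away from $x_0$ in $\|\cdot\|_s$. After increasing $C$, inequality (1) therefore holds for all admissible $z$. It also persists when $s$ is increased.

Passing to the envelope, we get

$$F_v(x)\ge I_\omega(z_0)-C\|x-x_0\|_s^2\qquad(x\in\ell^2).$$

In particular $F_v(x_0)=I_\omega(z_0)$. So $(v,x_0)\in\Gamma_C$ for every ball containing $x_0$ and every rational $s$ sufficiently close to $s_\alpha$.

Choose an integer $R>\|x_0\|$ so large that

$$F_v(x)-F_v(x_0)\ge1+\tfrac{c_0}2\|x-x_0\|^2\qquad(\|x\|>R).\tag{9}$$

Lemma 4 and (9) give (i).

Let $Q$ be the form of Lemma 6 for this ball. We have $\Delta(z)\ge F_v(x)-F_v(x_0)$, and by (9) arcs outside the ball have difference quotients at least $\epsilon_j^{-2}$. So $Q$ has the first property of a second variation. For the second, take points $\bar x^j\in\mathcal K$ that realize $Q(y)$ for $F$. Choose admissible $z^j$ with

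$$\|x^j-\bar x^j\|_s\le\epsilon_j^2,\qquad|I_\omega(z^j)-F_v(\bar x^j)|\le\epsilon_j^3 .$$

These processes realize $Q(y)$, which proves (ii).

The last assertion of Lemma 6 gives the finiteness in (iv). Taking the union over integer $C$ and rational $s$ gives the countability.

*Proof of (iii).* Clearly (d) implies (c), and (c) implies (a).

Assume (a). Then $z_0$ is stationary. Let $Q(y)<\infty$, and let $z^j$ realize $Q(y)$. By (H), the arcs $x^j$ are bounded in $W^{1,2}$, so they converge uniformly to $x_0$. By (i), the quotients $(x^j-x_0)/\epsilon_j$ are bounded in $\|\cdot\|_s$. Hence (a) gives $Q(y)\ge0$, which is (b).

Assume (b), and suppose that (d) fails. Then there are admissible $z^j$ with

$$\|x^j-x_0\|_\infty\to0,\qquad\Delta(z^j)<\epsilon_j^2/j,\qquad\text{where }\epsilon_j:=\|x^j-x_0\|_s .$$

By (i), $\epsilon_j>0$. By (H), the $x^j$ are bounded in $W^{1,2}$, so $\epsilon_j\to0$. Apply (i) with some $s'\in(s,s_\alpha)$. It shows that $(x^j-x_0)/\epsilon_j$ is bounded in $\|\cdot\|_{s'}$. A subsequence therefore converges in $\|\cdot\|_s$ to some $y\ne0$, and $Q(y)\le0$. Since $Q\ge0$, the Cauchy–Schwarz inequality shows that $y$ is $Q$-orthogonal to $\mathcal Y$. This contradicts (ii). ∎

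**Proof of Theorem 2.** The envelope $F$ is finite only in the ball of radius $R$, and $\min F_v=\inf I_\omega$. Apply Lemma 3 with the Gaussian measure associated with $\delta g$, for which $\kappa(a)=\kappa_s/\delta$. ∎

## 6. Proof of Lemmas 1–3

**Proof of Lemma 1.** By scaling, we may assume that $\epsilon=1$. Let $\tilde Z$ be an independent standard Gaussian vector in $\mathbf R^{2N}$. For $0\le\lambda\le1$, put

$$M:=(\sqrt\lambda\,X,\sqrt{1-\lambda}\,Y),\qquad O_\lambda:=M+\tilde Z .$$

The density $\rho_\lambda$ of $O_\lambda$ satisfies $\nabla\log\rho_\lambda(O_\lambda)=\mathbf E[M|O_\lambda]-O_\lambda$. Since $X$ and $Y$ are bounded, $h(O_\lambda)=-\mathbf E\log\rho_\lambda(O_\lambda)$ is continuous on $[0,1]$ and may be differentiated under the expectation on $(0,1)$. Write $\dot M:=\partial_\lambda M$. Using $\int\partial_\lambda\rho_\lambda=0$ and $\mathbf E\langle\dot M,\tilde Z\rangle=0$, we get

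$$\frac d{d\lambda}h(O_\lambda)=\mathbf E\big\langle\dot M,\,M-\mathbf E[M|O_\lambda]\big\rangle .$$

Let $(X',Y')$ be a copy of $(X,Y)$ that is conditionally independent of it given $O_\lambda$, and define $M'$ accordingly. By symmetry, the last expression equals

$$\tfrac12\mathbf E\langle\dot M-\dot M',M-M'\rangle=\tfrac14\mathbf E\big(|X-X'|^2-|Y-Y'|^2\big)\le d .$$

Finally, $h(O_1)=h(X+Z)+h(Z)$ and $h(O_0)=h(Z)+h(Y+Z)$. Integrating in $\lambda$ proves the lemma. ∎

**Proof of Lemma 2.** For a random element $\zeta$ of $\ell^2$, let $\operatorname{Ent}(\zeta)$ be the relative entropy of its law with respect to $\gamma$. We use three standard facts [27]. Relative entropy obeys the chain rule. It is lower semicontinuous under convergence in law. If $\zeta\in B$ almost surely, then $\operatorname{Ent}(\zeta)\ge-\log\gamma(B)$.

Let $v$ have law $\gamma(\,\cdot\,|S)$, so that $\operatorname{Ent}(v)=-\log\gamma(S)$. Write $x=x(v)$ and $\kappa=\kappa(a)$. Fix $N$, put $v^\perp:=v-P_Nv$, and define bounded random vectors in $\mathbf R^N$ by

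$$X_k:=a_k^{-1/2}v_k,\qquad Y_k:=a_k^{-1/2}(v_k+a_kx_k).$$

If $v,v'\in S$ have the same part $v^\perp$, then (3) gives

$$|Y-Y'|^2-|X-X'|^2=2\langle v-v',x-x'\rangle+[P_N(x-x')]_a^2\ge-\sum_{k>N}a_k(x_k-x_k')^2\ge-4R^2a_N .$$

Apply Lemma 1 conditionally on $v^\perp$ and take the average. Adding independent noise does not decrease entropy, so

$$h(X|v^\perp)\le h(Y+\epsilon Z|v^\perp)+R^2a_N/\epsilon^2.\tag{10}$$

Let $\pi^N$ have coordinates $v_k+a_kx_k+\epsilon a_k^{1/2}Z_k$ for $k\le N$, and $v_k$ for $k>N$. For both $\zeta=v$ and $\zeta=\pi^N$, the chain rule gives

$$\operatorname{Ent}(\zeta)=c_N-h(P_N\zeta|v^\perp)+\tfrac12\sum_{k\le N}\mathbf E\zeta_k^2/\sigma_k^2,$$

with the same finite constant $c_N$. The vectors $P_Nv$ and $P_N\pi^N$ are the images of $X$ and $Y+\epsilon Z$ under the same invertible linear map. Put $\beta_N:=\sum_{k\le N}a_k/\sigma_k^2$. From (10),

$$\operatorname{Ent}(\pi^N)-\operatorname{Ent}(v)\le\frac{R^2a_N}{\epsilon^2}+\frac{\epsilon^2\beta_N}2+\mathbf E\sum_{k\le N}\frac{a_kv_kx_k}{\sigma_k^2}+\frac12\,\mathbf E\sum_{k\le N}\frac{a_k^2x_k^2}{\sigma_k^2}.\tag{11}$$

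The fourth term on the right is at most $R^2\kappa^2/2$. The third is at most

$$\frac R{\gamma(S)}\int\Big(\sum_k\frac{a_k^2v_k^2}{\sigma_k^4}\Big)^{1/2}d\gamma(v)\le\frac{R\kappa}{\gamma(S)}.$$

Choose $\epsilon^2:=(a_N/\beta_N)^{1/2}$. The first two terms then add up to $(R^2+\frac12)(a_N\beta_N)^{1/2}$. By dominated convergence,

$$a_N\beta_N=\sum_{k\le N}\frac{a_N}{a_k}\,\frac{a_k^2}{\sigma_k^2}\longrightarrow0 .$$

Moreover, $\epsilon\to0$ and $\sum a_k<\infty$, so $\pi^N\to v+ax$ in mean square. Letting $N\to\infty$ in (11), we obtain

$$-\log\gamma(B)\le\operatorname{Ent}(v+ax)\le-\log\gamma(S)+\frac{R\kappa}{\gamma(S)}+\frac{R^2\kappa^2}2 .\qquad∎$$

**Proof of Lemma 3.** The set $G_\theta(F,a)$ is closed because $\mathcal K$ is compact and $F$ is lower semicontinuous.

The minimizers of $F_v-\theta[\,\cdot\,]_a^2$ on $\mathcal K$ form a nonempty compact set, and this set-valued map of $v$ has closed graph. It therefore has a Borel selection $x(v)$. Comparing the values at $x(v)$ and $x(v')$ gives

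$$\langle v-v',x(v)-x(v')\rangle\ge0 .$$

Thus (3) holds for the weight $2\theta a$.

Put $x=x(v)$ and $\pi:=v+2\theta ax$. Since $[x']_a^2=[x]_a^2+2\langle ax,x'-x\rangle+[x'-x]_a^2$, the minimality of $x$ says that

$$F_\pi(x')\ge F_\pi(x)+\theta[x'-x]_a^2\qquad(x'\in\mathcal K).$$

Hence $\pi\in G_\theta(F,a)$. Apply Lemma 2 with $B=G_\theta(F,a)$ and compact sets $S$ whose measures tend to one. ∎

## Appendix A

**Lemma A1.** *Let $s<1/2$.*

*(i) The quantity $\|y\|_0^2$ is equivalent to $|y(0)|^2+|y(1)|^2+\int_0^1|y|^2dt$. If $s\ge0$ and $q=2/(1-2s)$, then $|y(0)|+|y(1)|+\|y\|_{L^q}\le c\|y\|_s$.*

*(ii) If $\|y\|_\infty+\|\dot y\|_\infty\le M$, then $\|y\|_\infty^{3-2s}\le c(M,s)\|y\|_s^2$.*

**Proof.** We have $\hat y_0=y(1)-y(0)$. For $k\geq1$, integration by parts gives

$$\hat y_k=\sqrt2\big((-1)^ky(1)-y(0)\big)+k\pi\tilde y_k,\qquad\tilde y_k:=\sqrt2\int_0^1y\sin k\pi t\,dt .$$

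Since $\sum k^{2s-2}<\infty$, the quantity $\|y\|_s^2$ is equivalent to $|y(0)|^2+|y(1)|^2+\sum_{k\ge1}k^{2s}|\tilde y_k|^2$. Part (i) follows from Parseval's identity and from the Sobolev embedding applied to the odd 2-periodic extension of $y$.

For (ii), we may assume that $0<\|y\|_s\le1$. Fix $t\in T$ and $\tau\in(0,1]$. Let $\chi$ be the convolution of the even 2-periodic extension of $1_{[0,t]}$ with an even smooth mollifier of width $\tau$. Then $\|\chi-1_{[0,t]}\|_{L^1(T)}\le c\tau$. The $k$th cosine coefficient of $\chi$ is $O((1+k)^{-1}(1+k\tau)^{-p})$ for every $p$. Therefore

$$|y(t)|\le|y(0)|+cM\tau+\Big|\int_0^1\chi\dot y\,dt\Big|\le cM\tau+c\,\tau^{s-1/2}\|y\|_s .$$

Take $\tau=\|y\|_s^{2/(3-2s)}$. ∎

**Lemma A2.** *The series defining $g$, summed in dyadic blocks, converges almost surely in $\mathcal W^\alpha$, and its law is tight.*

**Proof.** For $j\ge1$, let $w^j$ be the sum of the terms with $2^j\le k<2^{j+1}$. At each $t$, its components are Gaussian with variance $O(2^{-2j\alpha}j^{-4})$. By Bernstein's inequality, $\|w^j\|_\infty$ is at most twice the maximum of $|w^j|$ over a grid of $O(2^j)$ points, and $\|w^j\|_{C^\alpha}\le c2^{j\alpha}\|w^j\|_\infty$. The usual bound for the maximum of finitely many Gaussian variables gives $\mathbf E\|w^j\|_{C^\alpha}\le cj^{-3/2}$, which is summable. So the series converges almost surely in the closed span of the cosine polynomials. This space is separable and complete, and hence the law is tight. ∎
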